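\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\les}{\lesssim}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\pP}{\mathsf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uPhi}{\overline{\Phi}}
\newcommand{\lPhi}{\underline{\Phi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
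\DeclareMathOperator{\Var}{Var}

\title[Conditioning and optimization over two random point sets]
{A conditioning method for combinatorial optimization over two random point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{60D05, 60F15, 60E15, 90C27}
\keywords{Travelling salesperson problem, bipartite matching, subadditivity, concentration of measure}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Goldman and Trevisan on the almost sure asymptotics of bipartite Euclidean optimization problems, such as the assignment and travelling salesperson problems, with edge cost $|x-y|^p$, for $d\ge3$ and $1\le p<d$. The proof does not use their growth assumption, and it covers Lipschitz domains and continuous densities.

The two samples are exactly balanced in every cell of a fixed partition with at least polynomially small probability. By the Poincar\'e inequality, conditioning on such an event does not change the cost to leading order. This observation replaces all the optimal transport and PDE estimates of the original proof.
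\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The probabilistic study of Euclidean optimization problems began with the travelling salesperson problem (TSP). Beardwood, Halton and Hammersley \cite{BHH} showed that the shortest tour through $n$ independent points with a compactly supported density $\rho$ on $\R^d$, $d\ge2$, has length almost surely equivalent to a constant times $n^{1-1/d}\int\rho^{1-1/d}$. Their method is to cut space into cells, solve the problem in each cell and join the solutions. It has since been extended to many other problems, and to edge costs $|x-y|^p$, for which the natural scale is $n^{1-p/d}$; see \cite{Steele,Yukich}.

The method meets an obstacle when the points come in two colours and every edge must join different colours, as in the assignment problem
\[
\min_{\pi}\sum_{i=1}^n|X_i-Y_{\pi(i)}|^p ,
\]
where $\pi$ ranges over permutations. A fixed cell typically contains about $\sqrt n$ more points of one colour than of the other, and this surplus cannot be served inside the cell. For $d\le2$ the effect changes the order of magnitude of the cost \cite{AKT}. For $d\ge3$ and $p=1$, convergence of the rescaled assignment cost on the cube is due to Dobri\'c and Yukich \cite{DY} and to Boutet de Monvel and Martin \cite{BM}. Barthe and Bordenave \cite{BB} built a general theory in which each surplus point is charged the cost of a long edge. The resulting error $\sqrt n$ is negligible compared with $n^{1-p/d}$ exactly when $p<d/2$.

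Goldman and Trevisan crossed this threshold, first for the assignment problem on the cube \cite{GT21} and then for a large class of problems and all $p\in[1,d)$ \cite{GT}. In \cite{GT} they Poissonize the samples, set aside a small fraction of the points, and show that these points absorb the surplus at low cost. This requires new optimal transport estimates, which rest on negative Sobolev norms, the heat semigroup, gradient bounds for the Neumann Green function and Whitney decompositions. We know of no other proof of their theorem for $d/2\le p<d$. The purpose of this note is to give one in which no surplus arises.

\subsection{Main result}
A problem $\pP$ prescribes a family of feasible subgraphs of each complete bipartite graph $\cK_{n,n}$. Its cost $\cC(\x,\y)$ is the least total weight of a feasible subgraph when the edge $(i,j)$ has weight $|x_i-y_j|^p$. We assume that feasibility does not depend on the labelling, that feasible graphs are spanning and have bounded degree, and that two of them can be merged with a bounded number of new edges. These are conditions \ref{H1}--\ref{H4} in Section~\ref{sec:problems}.

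\begin{theorem}\label{thm:main}
Let $d\ge3$ and $1\le p<d$, and suppose that $\pP$ satisfies \ref{H1}--\ref{H4}. There is a constant $\beta_\pP\in(0,\infty)$, determined by $\pP$, $p$ and $d$, with the following property.

Let $\Omega\subseteq\R^d$ be a bounded connected open set with Lipschitz boundary, and let $\rho$ be a continuous probability density on $\Omega$ with $0<\inf\rho\le\sup\rho<\infty$. If $X_1,Y_1,X_2,Y_2,\dots$ are independent with law $\rho$, then almost surely
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}n^{\frac pd-1}\,\cC\big((X_i)_{i=1}^n,(Y_j)_{j=1}^n\big)\le\beta_\pP\int_\Omega\rho^{1-\frac pd}.
\end{equation}
If $\rho$ is constant, the sequence on the left converges almost surely to the right-hand side.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1.1]{GT}. Indeed, assumptions A1--A4 of that paper imply \ref{H1}--\ref{H4} (Remark~\ref{rem:assumptions}), and bounded open sets which are convex or of class $C^2$ have Lipschitz boundary. In particular, the theorem applies to the assignment problem, the bipartite TSP, connected $k$-factors and spanning trees of bounded degree. We need neither the growth assumption A5 of \cite{GT} nor H\"older continuity of $\rho$. For uniform densities we obtain the limit on every Lipschitz domain, rather than on cubes and $C^2$ domains.
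\end{remark}

\begin{remark}
Connectedness is implicit in \cite[Theorem 1.1]{GT}: the proof there is written for domains, and the introduction points out that the condition is necessary. Remark~\ref{rem:disconnected} shows that our proof does without it if $p<d/2$, and that \eqref{eq:main} is false without it if $p\ge d/2$.
\end{remark}

\subsection{Comments on the proof technique}
Since degrees are bounded, $\cC^{1/p}$ is a Lipschitz function of the $2n$ points, with constant of order $n^\gamma$, where $\gamma=\max\{1/p-1/2,0\}$. By the Poincar\'e inequality it has exponential tails at the scale $n^\gamma$. Conditioning on an event of probability at least $(n+1)^{-2K}$ therefore moves its mean by $O(Kn^\gamma\log n)$. For fixed $K$ this is negligible compared with $n^{1/p-1/d}$ exactly when $d>2$ and $p<d$.

We apply this to the event that, in a partition into $K$ cells, the counts of both colours take the same most likely value. On this event every cell is balanced, and the local solutions can be joined at a cost $O(K)$. The outcome is Proposition~\ref{prop:sub}, from which everything else follows by scaling and covering. Even the bound $\EE[\cC]\les n^{1-p/d}$ is a consequence of it, so that no estimate on random matchings is used as an input. The only result we import is the Poincar\'e--Wirtinger inequality, together with its tensorization.

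Several ingredients come from earlier work. Dyadic iteration, subadditivity over sums of measures, and the passage to a complement for the lower bound are taken from \cite{BM,BB}. The tensorized Poincar\'e inequality is applied to $\cC$ in \cite[Proposition 5.3]{GT} to pass from means to almost sure statements, and in \cite{DMT} to obtain concentration for some $p\ge d$; both arguments rely on known bounds for the matching cost. The Lipschitz property of the $p$-th root is familiar for Wasserstein distances between empirical measures, and Gozlan \cite{Gozlan} compares the resulting concentration with lower bounds on the probability of rare events. For problems on one point set, Frieze and Pegden \cite{FP} use concentration to show that mild conditioning is harmless. Our contribution is to use conditioning to remove the imbalance between the two samples, so that subadditivity itself follows from concentration.

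\subsection{Further questions}
Two problems raised in \cite{GT} are not addressed here.
\begin{enumerate}[label=\emph{\arabic*}.]
\item For $p\ge d$, the error caused by conditioning is no longer negligible in our estimate, and neither is the cost of a single long edge.
\item We do not prove that equality holds in \eqref{eq:main} for non-uniform densities. See \cite{HW} and the references therein for progress on the corresponding question for transport costs.
\end{enumerate}

\subsection{Structure of the paper}
Section~\ref{sec:notation} fixes the notation and recalls two classical lemmas, with proofs. Section~\ref{sec:problems} states the assumptions on $\pP$ and proves the subadditivity inequality. The asymptotics of the expected cost are derived in Section~\ref{sec:mean}, and Theorem~\ref{thm:main} in Section~\ref{sec:proof}.

\section{Notation and preliminary results}\label{sec:notation}

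\subsection{General notation}
Throughout, $d\ge3$ and $p\in[1,d)$ are fixed, and
\[
s=1-\frac pd,\qquad \gamma=\max\Big\{\frac1p-\frac12,\,0\Big\}.
\]
The restrictions on $d$ and $p$ amount to the inequality
\begin{equation}\label{eq:gap}
\frac sp-\gamma=\min\Big\{\frac12,\frac1p\Big\}-\frac1d>0.
\end{equation}
We write $|A|$ for the volume of a set, $I_A$ for its indicator function and $|\mu|$ for the total mass of a measure. Measures are positive, finite and of bounded support, and we identify a density with the measure it defines. Cubes are open and may have any orientation, and $Q_1=(0,1)^d$. The notation $a\les b$ means $a\le Cb$, with $C$ depending only on $d$, $p$, $\pP$ and on the data indicated.

A bounded open set $U$ has \emph{Lipschitz boundary} if there are $r_0,\ell>0$ such that, for every $z\in\partial U$ and in suitable orthonormal coordinates $(x',x_d)$ centred at $z$,
\begin{equation}\label{eq:chart}
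U\cap B(0,r_0)=\{x_d>h(x')\}\cap B(0,r_0),
\end{equation}
where $h:\R^{d-1}\to\R$ is $\ell$-Lipschitz and $h(0)=0$. In that case $|\partial U|=0$. If $U$ is also connected, we call it a \emph{Lipschitz domain}. For $\Lambda\ge1$, we denote by $\cD_\Lambda(U)$ the set of Borel densities $U\to[a,\Lambda a]$, where $a>0$ is arbitrary.

\subsection{Poincar\'e inequality and concentration}
On a Lipschitz domain $\Omega$, every Lipschitz function $u$ with average $\bar u$ satisfies the Poincar\'e--Wirtinger inequality $\int_\Omega|u-\bar u|^2\le C_\Omega\int_\Omega|\nabla u|^2$; see e.g.\ \cite{Leoni}. For a probability density $\nu\in\cD_\Lambda(\Omega)$ and $C_0^2=\Lambda C_\Omega$, this gives
\[
\Var_\nu(u)\le\int|u-\bar u|^2\,d\nu\le C_0^2\int|\nabla u|^2\,d\nu .
\]
The inequality tensorizes \cite[Corollary 5.7]{Ledoux}: for every $m\ge1$ and every Lipschitz function $u$ on $\Omega^m$,
\begin{equation}\label{eq:poincare}
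\Var_{\nu^{\otimes m}}(u)\le C_0^2\int|\nabla u|^2\,d\nu^{\otimes m}.
\end{equation}
The next lemma goes back to Gromov and Milman \cite{GM}. The proof is that of Aida and Stroock \cite{AS}.

\begin{lemma}\label{lem:exp}
If $u:(\R^d)^m\to\R$ is $1$-Lipschitz for the Euclidean norm and $\int u\,d\nu^{\otimes m}=0$, then $\int e^{|u|/C_0}\,d\nu^{\otimes m}\le4$.
\end{lemma}

\begin{proof}
Let $\psi(\lambda)=\int e^{\lambda u/C_0}\,d\nu^{\otimes m}$. Applied to $e^{\lambda u/(2C_0)}$, inequality \eqref{eq:poincare} gives $\psi(\lambda)-\psi(\lambda/2)^2\le\lambda^2\psi(\lambda)/4$. Hence $\psi(\lambda)\le e^{\lambda^2/3}\psi(\lambda/2)^2$ for $|\lambda|\le1$, and by iteration $\psi(\pm1)\le e^{2/3}\psi(\pm2^{-j})^{2^j}$. Since $\psi(\lambda)=1+O(\lambda^2)$, letting $j\to\infty$ yields $\psi(\pm1)\le e^{2/3}<2$.
\end{proof}

\subsection{The mode of a multinomial law}
The following fact is also classical; compare \cite[Chapter VI]{Feller}.

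\begin{lemma}\label{lem:mode}
Draw $n$ independent labels from $\{1,\dots,K\}$ with probabilities $w_1,\dots,w_K>0$, and let $(n_1,\dots,n_K)$ be a most likely value of the vector of counts. This value has probability at least $(n+1)^{-K}$, and $n_k+1\ge(n+1)w_k$ for every $k$.
\end{lemma}

\begin{proof}
The first claim holds because there are at most $(n+1)^K$ possible values. If $j\ne k$ and $n_j\ge1$, moving one unit from $n_j$ to $n_k$ multiplies the probability by $n_jw_k/((n_k+1)w_j)$. Thus $n_jw_k\le(n_k+1)w_j$, which is also true if $n_j=0$. Summing over $j\ne k$ gives $(n-n_k)w_k\le(n_k+1)(1-w_k)$, which is the second claim.
\end{proof}

\section{Optimization problems over bipartite graphs}\label{sec:problems}

\subsection{Assumptions}
A problem is a sequence $\pP=(\cF_{n,n})_n$, where $\cF_{n,n}$ is a non-empty family of subgraphs of $\cK_{n,n}$. We regard a subgraph as a set of pairs $(i,j)\in\{1,\dots,n\}^2$. For families $\x=(x_i)_{i=1}^n$ and $\y=(y_j)_{j=1}^n$ in $\R^d$, we set
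\[
\cC(\x,\y)=\min_{G\in\cF_{n,n}}\sum_{(i,j)\in G}|x_i-y_j|^p .
\]
We assume that the following conditions hold for some integer $\kappa\ge1$.
\begin{enumerate}[label=H\arabic*]
\item\label{H1} \emph{(symmetry)} $\cF_{n,n}$ is invariant under permutations of the vertices on either side.
\item\label{H2} \emph{(spanning)} If $n\ge\kappa$ and $G\in\cF_{n,n}$, every vertex of $\cK_{n,n}$ lies on an edge of $G$.
\item\label{H3} \emph{(bounded degree)} All degrees in every $G\in\cF_{n,n}$ are at most $\kappa$.
\item\label{H4} \emph{(merging)} If $n,n'\ge\kappa$, $G\in\cF_{n,n}$ and $G'\in\cF_{n',n'}$, then some $G''\in\cF_{n+n',n+n'}$ has at most $\kappa$ edges outside the disjoint union of $G$ and $G'$.
\end{enumerate}

\begin{remark}\label{rem:assumptions}
Assumptions A1, A2, A3 of \cite{GT} give \ref{H1}, \ref{H2}, \ref{H3} as soon as $\kappa$ is at least the spanning threshold $\mathsf c_{\rm A2}$ and the degree bound $\mathsf c_{\rm A3}$. Their assumption A4 provides a feasible $G''$ by gluing at two vertices $v$ of $G$ and $v'$ of $G'$, and then adding at most $\mathsf c_{\rm A4}$ edges. Gluing only creates edges from $v$ to neighbours of $v'$ and from $v'$ to neighbours of $v$. So \ref{H4} holds if also $\kappa\ge2\mathsf c_{\rm A3}+\mathsf c_{\rm A4}$.
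\end{remark}

By \ref{H1}, the cost does not depend on the order of the points. Suppose that all points lie in a set of diameter $D$. Then \ref{H3} gives
\begin{equation}\label{eq:trivial}
\cC(\x,\y)\le\kappa nD^p .
\end{equation}
Moreover, if for each $k=0,\dots,K$ the families $\x^k$ and $\y^k$ have the same number $m_k\ge\kappa$ of points, then $K$ applications of \ref{H4} give
\begin{equation}\label{eq:merge}
\cC\Big(\bigcup_{k=0}^K\x^k,\bigcup_{k=0}^K\y^k\Big)\le\sum_{k=0}^K\cC(\x^k,\y^k)+\kappa KD^p .
\end{equation}

\subsection{Concentration and conditioning}
Given a non-zero measure $\mu$, take $2n$ independent points $X_i,Y_j$ with law $\mu/|\mu|$ and write
\[
\cC_n=\cC\big((X_i)_{i=1}^n,(Y_j)_{j=1}^n\big),\qquad e_n(\mu)=\EE[\cC_n].
\]

\begin{lemma}\label{lem:conc}
Let $\Omega$ be a Lipschitz domain and $\mu\in\cD_\Lambda(\Omega)$. There is $C_1=C_1(p,\kappa,\Omega,\Lambda)$ such that, for every $n\ge1$,
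\begin{equation}\label{eq:conc}
\EE\bigg[\exp\bigg(\frac{|\cC_n^{1/p}-e_n(\mu)^{1/p}|}{C_1n^\gamma}\bigg)\bigg]\le C_1 .
\end{equation}
Consequently, for every event $A$ of positive probability, in any probability space carrying the points,
\begin{equation}\label{eq:cond}
e_n(\mu)^{1/p}\le\EE[\cC_n\mid A]^{1/p}+C_1n^\gamma\log\frac{C_1}{\PP(A)} .
\end{equation}
\end{lemma}

\begin{proof}
For $G\in\cF_{n,n}$, the function $N_G(\x,\y)=(\sum_{(i,j)\in G}|x_i-y_j|^p)^{1/p}$ is a seminorm on $(\R^d)^{2n}$. By Minkowski's inequality, \ref{H3} and the comparison of the $\ell^p$ and $\ell^2$ norms on $\R^n$,
\[
N_G(\x,\y)\le\Big(\kappa\sum_i|x_i|^p\Big)^{\frac1p}+\Big(\kappa\sum_j|y_j|^p\Big)^{\frac1p}
\le2\kappa n^\gamma\Big(\sum_i\big(|x_i|^2+|y_i|^2\big)\Big)^{\frac12}.
\]
So each $N_G$ is $2\kappa n^\gamma$-Lipschitz, and the same holds for $\cC^{1/p}=\min_GN_G$.

Let $F=\cC_n^{1/p}$ and $L=2\kappa C_0n^\gamma$. Lemma~\ref{lem:exp} gives $\EE[e^{|F-\EE F|/L}]\le4$. Since $x^p\le p^pe^x$ for $x\ge0$, it follows that
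\[
|e_n(\mu)^{1/p}-\EE F|=\big|\|F\|_{L^p}-\EE F\big|\le\|F-\EE F\|_{L^p}\le4pL .
\]
This proves \eqref{eq:conc} with $C_1=\max\{2\kappa C_0,4e^{4p}\}$.

If $Z$ denotes the argument of the exponential in \eqref{eq:conc}, Jensen's inequality gives $\exp(\EE[Z\mid A])\le\EE[e^Z\mid A]\le C_1/\PP(A)$. Together with $\EE[F\mid A]\le\EE[\cC_n\mid A]^{1/p}$, this proves \eqref{eq:cond}.
\end{proof}

\subsection{Subadditivity inequality}
It is convenient to let the mass of a measure prescribe the number of points. For $|\mu|\ge2\kappa$ we define
\[
c(\mu)=e_{\lfloor|\mu|\rfloor-\kappa}(\mu).
\]
The shift by $\kappa$ only serves to make the group of points left over by rounding large enough for \ref{H4}. In the next statement the measures $\mu_k$ may overlap, and only their sum needs to be regular.

\begin{proposition}\label{prop:sub}
Let $\Omega$ be a Lipschitz domain and $\mu\in\cD_\Lambda(\Omega)$. If $\mu=\mu_1+\dots+\mu_K$ with $|\mu_k|\ge2\kappa$ for every $k$, then
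\begin{equation}\label{eq:sub}
c(\mu)^{1/p}\le\Big(\sum_{k=1}^Kc(\mu_k)\Big)^{1/p}+CK|\mu|^\gamma\log|\mu| ,
\end{equation}
where $C=C(p,\kappa,\Omega,\Lambda)$.
\end{proposition}

\begin{proof}
We may assume that $K\ge2$. Put
\[
n=\lfloor|\mu|\rfloor-\kappa,\qquad m_k=\lfloor|\mu_k|\rfloor-\kappa\ge\kappa,\qquad w_k=|\mu_k|/|\mu| .
\]
Generate the $2n$ points independently, each by drawing first a label $k$ with probability $w_k$ and then a position with law $\mu_k/|\mu_k|$. The positions are then independent with law $\mu/|\mu|$. Take $(n_k)_k$ from Lemma~\ref{lem:mode}, and let $A$ be the event that each label $k$ occurs exactly $n_k$ times among the $X_i$ and exactly $n_k$ times among the $Y_j$. Then
\[
\PP(A)\ge(n+1)^{-2K}\ge|\mu|^{-2K}.
\]
Moreover $n_k+1\ge(n+1)w_k>(|\mu|-\kappa)w_k\ge|\mu_k|-\kappa\ge m_k$, so that $n_k\ge m_k$.

On $A$, let $\x^k$ consist of the first $m_k$ points $X_i$ with label $k$, and $\y^k$ of the first $m_k$ points $Y_j$ with label $k$. The remaining points form two families $\x^0$, $\y^0$ of the same size
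\[
m_0=(K-1)\kappa+\lfloor|\mu|\rfloor-\sum_{k=1}^K\lfloor|\mu_k|\rfloor\in[\kappa,2\kappa K].
\]
By \eqref{eq:merge}, and by \eqref{eq:trivial} applied to $\x^0,\y^0$, we have $\cC_n\le\sum_{k=1}^K\cC(\x^k,\y^k)+CK$ on $A$. The event $A$ depends only on the labels. Given the labels, for $k\ge1$ the $2m_k$ points of $\x^k$ and $\y^k$ are independent with law $\mu_k/|\mu_k|$. Therefore
\[
\EE[\cC_n\mid A]\le\sum_{k=1}^Kc(\mu_k)+CK .
\]
Inserting this in \eqref{eq:cond} and using $(a+b)^{1/p}\le a^{1/p}+b^{1/p}$ gives \eqref{eq:sub}.
\end{proof}

\section{Convergence results for the expected cost}\label{sec:mean}

\subsection{Statement}
In this section we prove the counterpart of Theorem~\ref{thm:main} for expectations.

\begin{theorem}\label{thm:mean}
There is $\beta=\beta_\pP\in(0,\infty)$ such that, for all $\Omega$ and $\rho$ as in Theorem~\ref{thm:main},
\begin{equation}\label{eq:mean}
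\limsup_{n\to\infty}n^{-s}e_n(\rho)\le\beta\int_\Omega\rho^s .
\end{equation}
If $\rho$ is constant, then $n^{-s}e_n(\rho)$ converges to the right-hand side.
\end{theorem}

\subsection{General facts}
For a non-zero measure $\mu$ and a real number $t\ge2\kappa/|\mu|$, set
\[
f_\mu(t)=t^{-s}c(t\mu),\qquad\uPhi(\mu)=\limsup_{t\to\infty}f_\mu(t),\qquad\lPhi(\mu)=\liminf_{t\to\infty}f_\mu(t).
\]
If $|\mu|=1$, then $\uPhi(\mu)$ and $\lPhi(\mu)$ are the upper and lower limits of $n^{-s}e_n(\mu)$.

By \eqref{eq:gap} we can fix $\theta\in(0,s/p-\gamma)$. Let $\Omega$ be a Lipschitz domain, and let $\mu\in\cD_\Lambda(\Omega)$ be the sum of non-zero measures $\mu_1,\dots,\mu_K$. Whenever $t|\mu_k|\ge2\kappa$ for all $k$, Proposition~\ref{prop:sub} applied to $t\mu$ gives
\begin{equation}\label{eq:subf}
f_\mu(t)^{1/p}\le\Big(\sum_{k=1}^Kf_{\mu_k}(t)\Big)^{1/p}+CK|\mu|^{\frac sp-\theta}\,t^{-\theta}.
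\end{equation}
Letting $t\to\infty$, we obtain
\begin{equation}\label{eq:subPhi}
\uPhi(\mu)\le\sum_{k=1}^K\uPhi(\mu_k),\qquad
\lPhi(\mu)\le\lPhi(\mu_1)+\sum_{k=2}^K\uPhi(\mu_k).
\end{equation}

Applying a Lipschitz map $T$ to all the points multiplies the cost by at most $(\Lip T)^p$. Hence the image measure satisfies
\begin{equation}\label{eq:lip}
\uPhi(T_\sharp\mu)\le(\Lip T)^p\,\uPhi(\mu).
\end{equation}
Finally, let $\sigma$ be a density on a cube $R$, let $T$ be a similarity mapping $Q_1$ onto $R$, and put $\hat\sigma=\sigma\circ T$. Then $\sigma=T_\sharp(|R|\hat\sigma)$, and $T$ multiplies costs by exactly $|R|^{p/d}=|R|^{1-s}$. Thus, for $a>0$,
\begin{equation}\label{eq:scale}
f_{a\sigma}(t)=a^s|R|\,f_{\hat\sigma}(a|R|t).
\end{equation}

\subsection{Bounded density on a cube}
For $\Lambda\ge1$ and $t\ge2\kappa$, let $g_\Lambda(t)$ be the supremum of $f_\sigma(t)$ over all Borel densities $\sigma:Q_1\to[1,\Lambda]$.

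\begin{lemma}\label{lem:bounded}
There is $C_\Lambda<\infty$ such that, for all $t\ge2\kappa$ and all integers $j\ge0$,
\begin{equation}\label{eq:dyadic}
g_\Lambda(2^{dj}t)^{1/p}\le g_\Lambda(t)^{1/p}+C_\Lambda t^{-\theta}.
\end{equation}
In particular, $B_\Lambda=\sup_{t\ge2\kappa}g_\Lambda(t)$ is finite.
\end{lemma}

\begin{proof}
Split $\sigma:Q_1\to[1,\Lambda]$ into its restrictions $\sigma_k$ to the $2^d$ subcubes of side $1/2$. Then $2^dt|\sigma_k|\ge2\kappa$, and $f_{\sigma_k}(2^dt)\le2^{-d}g_\Lambda(t)$ by \eqref{eq:scale}. Using \eqref{eq:subf} and taking the supremum over $\sigma$, we find
\[
g_\Lambda(2^dt)^{1/p}\le g_\Lambda(t)^{1/p}+Ct^{-\theta}.
\]
On iterating, the errors form a geometric series, which gives \eqref{eq:dyadic}. The last claim follows because $g_\Lambda$ is bounded on $[2\kappa,2^{d+1}\kappa]$, by \eqref{eq:trivial}.
\end{proof}

By \eqref{eq:scale}, it follows that for every cube $R$ and every $a>0$,
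\begin{equation}\label{eq:rough}
\uPhi(\sigma)\le B_\Lambda\,a^s|R|\qquad\text{for all }\sigma:R\to[a,\Lambda a].
\end{equation}

\subsection{Uniform density on a cube}
Write $f=f_{I_{Q_1}}=g_1$.

\begin{proposition}\label{prop:cube}
The limit $\beta=\lim_{t\to\infty}f(t)$ exists and lies in $(0,\infty)$.
\end{proposition}

\begin{proof}
\emph{Step 1. Existence.} Fix $M\ge2$ and $t\ge2\kappa$. Given $\lambda\in[M^d,(2M)^d]$, put $m=\lfloor\lambda^{1/d}\rfloor-1$ and $a=m^d/\lambda$. Then $(1-a)\lambda\ge1$ and $1-a\le1-(1-2/M)^d\le2d/M$. Divide $Q_1$ into $m^d$ equal cubes $R_k$ and write
\[
I_{Q_1}=\sum_{k=1}^{m^d}aI_{R_k}+(1-a)I_{Q_1}\qquad\text{a.e.}
\]
After multiplication by $\lambda t$, each of the first $m^d$ terms has mass $t$ and the last has mass at least $t$. By \eqref{eq:scale},
\[
f_{aI_{R_k}}(\lambda t)=a^sm^{-d}f(t),\qquad f_{(1-a)I_{Q_1}}(\lambda t)\le(1-a)^sB_1 .
\]
So \eqref{eq:subf}, with $K=m^d+1\le(2M)^d$, yields
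\[
f(\lambda t)^{1/p}\le\big(f(t)+B_1(2d/M)^s\big)^{1/p}+CM^dt^{-\theta}.
\]
Every $\tau\ge M^dt$ has the form $2^{dj}\lambda t$ with $j\ge0$ and $\lambda\in[M^d,(2M)^d]$. Hence, by \eqref{eq:dyadic} and with a larger $C$,
\[
\limsup_{\tau\to\infty}f(\tau)^{1/p}\le\big(f(t)+B_1(2d/M)^s\big)^{1/p}+CM^dt^{-\theta}.
\]
Let $t\to\infty$ along a sequence realizing $\liminf f$, and then let $M\to\infty$. This shows that the limit exists. It is at most $B_1$.

\emph{Step 2. Positivity.} For $n\ge\kappa$, \ref{H2} gives $\cC_n\ge\sum_i\min_j|X_i-Y_j|^p$. Let $r$ be the radius of a ball of volume $1/(2n)$. By a union bound, $\min_j|X_i-Y_j|\ge r$ with probability at least $1/2$. Thus $e_n(I_{Q_1})\ge nr^p/2$, which is a positive constant times $n^s$.
\end{proof}

By \eqref{eq:scale} again, for every cube $R$ and every $a>0$,
\begin{equation}\label{eq:sharp}
\uPhi(aI_R)=\lPhi(aI_R)=\beta a^s|R| .
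\end{equation}

\subsection{General density on a domain}
We write $\rho$ as a step function, to which \eqref{eq:sharp} applies, plus remainders for which \eqref{eq:rough} is enough.

\begin{lemma}\label{lem:decomp}
Let $U$ be a bounded open set with Lipschitz boundary, not necessarily connected, and let $\rho$ be continuous on $U$ with $0<\inf\rho\le\sup\rho<\infty$. For every $\eta>0$, the measure $\rho I_U$ is a finite sum of non-zero measures $\mu_k$ such that
\[
\sum_k\uPhi(\mu_k)\le\beta\int_U\rho^s+\eta .
\]
\end{lemma}

\begin{proof}
Fix $0<\eps<\inf\rho$, and let $\delta>0$ be small depending on $\eps$. Implicit constants may depend on $U$ and $\rho$, but not on $\eps$ or $\delta$. Let $\cQ$ be the family of open cubes of the grid $\delta\mathbb Z^d$ which meet $U$.

\emph{Step 1. A covering.} To each $Q\in\cQ$ we attach a set $S_Q=T_Q(R_Q)$ with
\[
Q\cap U\subseteq S_Q\subseteq U,
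\]
where $R_Q$ is a cube of side $\les\delta$ and $T_Q$ is a volume-preserving homeomorphism of $\R^d$ with $\Lip T_Q\les1$. If $Q\subseteq U$, take $R_Q=Q$ and the identity map. Otherwise $Q$ contains a point $z\in\partial U$. In the coordinates of \eqref{eq:chart}, and with $r=(1+\ell)\sqrt d\,\delta$, take
\[
T_Q(x',x_d)=(x',x_d+h(x')),\qquad R_Q=(-r,r)^{d-1}\times(0,2r).
\]
This shear preserves volume, fixes $0$ and maps $\{x_d>0\}$ onto $\{x_d>h(x')\}$. Both $T_Q$ and its inverse are $(1+\ell)$-Lipschitz. For small $\delta$ we therefore have $T_Q(R_Q)\subseteq U$ and $T_Q^{-1}(Q\cap U)\subseteq B(0,r)\cap\{x_d>0\}\subseteq R_Q$, as required.

Each $S_Q$ meets $Q$ and has diameter $\les\delta$. So $\chi=\sum_QI_{S_Q}$ satisfies $\chi\les1$, and $\chi\ge1$ a.e.\ on $U$. Consequently
\[
\rho I_U=\sum_{Q\in\cQ}\mu_Q,\qquad\text{where }\mu_Q=\frac\rho\chi I_{S_Q}.
\]
Call $Q$ \emph{interior} if $\dist(Q,\R^d\setminus U)\ge\eps$.

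\emph{Step 2. Cubes near the boundary.} The measure $\mu_Q$ is the image under $T_Q$ of the density $(\rho/\chi)\circ T_Q$ on $R_Q$. This density lies between two positive constants independent of $\eps$ and $\delta$. By \eqref{eq:lip} and \eqref{eq:rough}, $\uPhi(\mu_Q)\les\delta^d=|Q|$. For small $\delta$, the cubes which are not interior lie in $V_\eps=\{x:\dist(x,\partial U)\le2\eps\}$. Their total contribution is thus $\les|V_\eps|$.

\emph{Step 3. Interior cubes.} For small $\delta$, an interior cube $Q$ meets no $S_{Q'}$ with $Q'\ne Q$, so that $\mu_Q=\rho I_Q$. Since $\rho$ is uniformly continuous on the compact set $\{x:\dist(x,\R^d\setminus U)\ge\eps\}$, we may also assume that it oscillates by at most $\eps$ on each interior cube. Put $a_Q=\inf_Q\rho-\eps>0$, and split $\mu_Q$ into $a_QI_Q$ and $(\rho-a_Q)I_Q$. The second density takes values in $[\eps,2\eps]$ on $Q$. By \eqref{eq:sharp} and \eqref{eq:rough},
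\[
\uPhi(a_QI_Q)+\uPhi\big((\rho-a_Q)I_Q\big)\le\beta\int_Q\rho^s+B_2\,\eps^s|Q| .
\]

Altogether, the sum of $\uPhi$ over all the pieces is at most $\beta\int_U\rho^s+B_2\eps^s|U|+C|V_\eps|$. As $\eps\to0$ we have $|V_\eps|\to|\partial U|=0$, and the lemma follows.
\end{proof}

Lemma~\ref{lem:decomp} with $U=\Omega$ and the first inequality in \eqref{eq:subPhi} give $\uPhi(\rho)\le\beta\int_\Omega\rho^s$. This is \eqref{eq:mean}.

\subsection{Uniform density on a domain}
Let $\rho=aI_\Omega$ with $a=1/|\Omega|$. As in \cite{BB,GT}, we derive the lower bound from the upper bound on a complement. Take a cube $R\supseteq\overline\Omega$. The open set $U=R\setminus\overline\Omega$ has Lipschitz boundary, and $aI_R=\rho+aI_U$ a.e. Decompose $aI_U$ by Lemma~\ref{lem:decomp}, and apply the second inequality in \eqref{eq:subPhi} on the domain $R$, with $\mu_1=\rho$. By \eqref{eq:sharp},
\[
\beta a^s|R|=\lPhi(aI_R)\le\lPhi(\rho)+\beta a^s|U|+\eta .
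\]
Since $\eta>0$ is arbitrary, $\lPhi(\rho)\ge\beta a^s|\Omega|=\beta\int_\Omega\rho^s$. This completes the proof of Theorem~\ref{thm:mean}.\qed

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:conc} and Markov's inequality,
\[
\PP\big(|\cC_n^{1/p}-e_n(\rho)^{1/p}|>2C_1n^\gamma\log n\big)\le C_1n^{-2}.
\]
Since $\gamma<s/p$, the Borel--Cantelli lemma shows that, almost surely,
\[
(n^{-s}\cC_n)^{1/p}-\big(n^{-s}e_n(\rho)\big)^{1/p}\longrightarrow0 .
\]
Both assertions now follow from Theorem~\ref{thm:mean}.
\end{proof}

\begin{remark}[Disconnected sets]\label{rem:disconnected}
Connectedness was used only to obtain \eqref{eq:conc} with an exponent $0\le\gamma<s/p$. If $p<d/2$, such an estimate holds for every law on a set of finite diameter $D$. Indeed, by \ref{H3}, moving one point changes $\cC_n$ by at most $b=\kappa D^p$. The bounded differences inequality \cite{McD} then gives $\PP(|\cC_n-e_n|>r)\le2\exp(-r^2/(nb^2))$, as in \cite[Proposition 10]{BB}. Since $|\cC_n^{1/p}-e_n^{1/p}|\le|\cC_n-e_n|^{1/p}$, we get
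\[
\PP\big(|\cC_n^{1/p}-e_n^{1/p}|>rn^{\frac1{2p}}\big)\le2\exp(-r^{2p}/b^2).
\]
Thus \eqref{eq:conc} holds with $\gamma=1/(2p)<s/p$. With this value of $\gamma$ the rest of the proof is unchanged, so for $p<d/2$ Theorem~\ref{thm:main} holds without connectedness.

If $p\ge d/2$, the hypothesis cannot be dropped. Consider the assignment problem for the uniform density on two balls at positive distance. Let $S_n$ be the number of indices $i\le n$ with $X_i$ in the first ball, minus the corresponding number for the $Y_j$. Every matching has at least $|S_n|$ edges between the balls. As $S_n$ is a non-degenerate centred random walk with bounded steps, $\limsup_n|S_n|/\sqrt n=\infty$ almost surely. Since $s\le1/2$, the left-hand side of \eqref{eq:main} is infinite.
\end{remark}

\end{document}
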